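# Convergence and divergence of entropy-like proximal algorithms with a second-order homogeneous distance for quasi-convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen stated a convergence theorem for two interior proximal algorithms, one regularized and one not, that minimize a lower semicontinuous quasi-convex function over the non-negative orthant. We give an elementary treatment of both, based on one coordinatewise inequality. We assume that a minimizer exists, that the objective is finite at some positive point, and that the iterates are positive. The regularized algorithm then converges for all proximal parameters. The unregularized algorithm converges whenever its iterates are bounded, which is the case if the parameters stay away from zero. Along a convergent sequence, bounded parameters give asymptotic stationarity. Parameters tending to zero give an optimal limit, provided that the infimum over the open orthant is the optimal value. Two examples show that neither this proviso nor the boundedness of the unregularized iterates can be omitted, so the original statement is false in these two respects.

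**Keywords** Proximal-like method · Entropy-like distance · Quasi-convex programming · Finite length

## 1 Introduction

The classical proximal point algorithm of Martinet [6] and Rockafellar [10] minimizes a convex function $f$ through the iteration

$$x^{k+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\{f(x)+\lambda_k\|x-x^k\|^2\},\qquad \lambda_k>0 .$$

For the constrained problem

$$\min f(x)\quad\text{s.t.}\quad x\ge 0, \tag{1}$$

the quadratic term can be exchanged for a distance that also acts as a barrier. Auslender, Teboulle and Ben-Tiba [1] studied, for convex $f$, the scheme

$$x^0>0,\qquad x^{k+1}\in\operatorname*{argmin}_{x\ge0}\{f(x)+\lambda_kd_\phi(x,x^k)\}, \tag{2}$$

where

$$d_\phi(x,y)=\sum_{i=1}^n y_i^2\phi(x_i/y_i),\qquad \phi(t)=\mu\varphi(t)+\frac\nu2(t-1)^2, \tag{3}$$

and $\varphi$ is an entropy-like kernel. The choice $\nu=0$ gives the interior proximal method (IPM), and $\nu\ge\mu\varphi''(1)$ gives its regularized version (RIPM).

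For quasi-convex $f$, interior proximal methods have been analysed with $\varphi$-divergences [2], Bregman distances [11] and general proximal distances [8]. Pan and Chen [7] considered (2) for a lower semicontinuous quasi-convex $f$ with a nonempty bounded optimal set. Their main result [7, Propositions 4.4 and 4.5] makes three assertions about each of IPM and RIPM:

1. The iterates converge for arbitrary $\lambda_k>0$.
2. If $\lambda_k$ stays between two positive constants, they converge and are asymptotically stationary.
3. If $\lambda_k\to0$, they converge to a solution of (1).

Our purpose is to give an elementary proof of this result as far as it is true. It cannot be proved as printed. Example 5.1 exhibits an unbounded IPM sequence for a continuous $f$ with a unique minimizer. Example 5.2 shows that assertion 3 fails for both methods when $f$ jumps at the boundary. The IPM proof breaks down in [7, Lemma 3.4(a)], where weights are replaced by their maximum in a sum whose terms may be negative.

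We prove assertion 2 for both methods and assertion 1 for RIPM with no added hypothesis. We prove assertion 1 for IPM under the necessary condition that the iterates be bounded. Assertion 3 follows for every convergent sequence under a condition (A3), which all continuous and all convex objectives satisfy. The optimal set need not be bounded.

For RIPM the argument is the usual Fejér one, and we claim only economy. It needs no subdifferential calculus and no theory of quasi-convex subgradients. The inequality behind it, Lemma 3.1, is that of [1, Lemma 3.4] with one more term retained. The view of a proximal step as a projection onto a level set appears in [3] and, in a related form, in [7]. To identify the limit we use the estimates that Pan and Chen used for RIPM. They apply to both methods, which removes the long case analysis in [7, Proposition 4.4].

For IPM we know of no earlier correct proof of convergence, and ours is longer than the invalid Fejér argument it replaces. It uses the retained term to bound the length of the sequence by its diameter. Such bounds are known for self-contracted curves [3, 5, 12], and Stepanov and Teplitskaya [12] also use backward induction with lengths measured along subspaces. A relaxation of self-contractedness is studied in [4]. Our hypothesis is different, and none of these results is used.

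Section 2 contains the definitions and the length bound, and Sect. 3 the estimates for $d_\phi$. Convergence is proved in Sect. 4, and the counterexamples are in Sect. 5. A reader interested only in RIPM may skip Lemmas 2.4, 2.5 and 4.3.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $\mathbb R^n_+$ and $\mathbb R^n_{++}$ are the closed and open orthants. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\nabla_1d_\phi$ for the gradient in the first argument. The $k$th *step* of a sequence $\{x^k\}$ is $\Delta^k=x^{k+1}-x^k$.

## 2 Basic concepts

We first fix two standard notions.

**Definition 2.1** A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasi-convex* if every set $\{x:f(x)\le\alpha\}$ is convex.

**Definition 2.2** If $f(x)$ is finite, the *Fréchet subdifferential* $\hat\partial f(x)$ consists of the vectors $g$ such that $f(y)\ge f(x)+\langle g,y-x\rangle+o(\|y-x\|)$ as $y\to x$.

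The next property replaces Fejér monotonicity in the analysis of IPM.

**Definition 2.3** We call $\{x^k\}\subset\mathbb R^n$ a *forward sequence* if, for all $k$ and all $u=x^l$ with $l>k$,

$$\langle\Delta^k,u-x^k\rangle\ \ge\sum_{i:\ u_i\ge x_i^{k+1}}(\Delta^k_i)^2 . \tag{4}$$

This property is invariant under positive scaling. The steps of an index interval $I=[s,t]$ are the $\Delta^k$ with $s\le k<t$. Summing over these steps, put

$$L(I)=\sum\|\Delta^k\|,\qquad L_E(I)=\sum\|P_E\Delta^k\|,\qquad S(I)=\sum\|\Delta^k\|^2,$$

and let $D(I)$ be the diameter of $\{x^s,\dots,x^t\}$. Expanding squares gives, for every $u$,

$$\|x^t-u\|^2+2\sum_{k=s}^{t-1}\langle\Delta^k,u-x^k\rangle=\|x^s-u\|^2+S(I). \tag{5}$$

We first bound the error term $S(I)$. The idea is that, on a stretch whose points are all nearly revisited later, long steps raise the sum of the coordinates and short steps can hardly lower it.

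**Lemma 2.4** *For each $\delta>0$ there is $K=K(n,\delta)$ such that $S(I)\le\delta L(I)+K$ for every forward sequence and every interval with $D(I)\le1$.*

*Proof* Fix an integer $N\ge18n/\delta$ and put $\varepsilon=2^{-N}/(16n^2)$. Let $S_\eta$ be the part of $S$ contributed by steps of norm at most $\eta$. Summing a geometric series for each step gives $\sum_{j=1}^N2^jS_{2^{-j}}(I)\le2L(I)$. Hence some $\eta\in[2^{-N},1]$ satisfies

$$S_\eta(I)/\eta\le 2L(I)/N. \tag{6}$$

Call a step *long* if its norm exceeds $\eta$, and *short* otherwise.

Divide the points $x^k$, $k\in I$, into at most $M=M(n,\varepsilon)$ classes of diameter at most $\varepsilon$. Discard step $k$ if $k$ is the last index of its class. Fewer than $M$ steps are discarded, and the others form at most $M$ intervals. Let $J=[\alpha,\beta]$ be one of them. Each $x^k$ with $\alpha\le k<\beta$ lies within $\varepsilon$ of a point $u=x^l$ with $l\ge\beta$, and this $u$ may be used in (4) for every step of $J$. Write $\sigma(x)=\sum_ix_i$.

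Consider a long step $\Delta^k$ of $J$, and take such a $u$ near $x^k$. If $\Delta_i^k<-\varepsilon$, then $u_i\ge x_i^{k+1}$, so (4) gives $(\Delta_i^k)^2\le\varepsilon\|\Delta^k\|$. Since $\varepsilon\le\|\Delta^k\|/(16n^2)$, every coordinate therefore satisfies $\Delta_i^k\ge-\|\Delta^k\|/(4n)$. Consequently

$$\sigma(\Delta^k)\ge\sum_i|\Delta_i^k|-\|\Delta^k\|/2\ge\|\Delta^k\|/2 .$$

Next consider a maximal run $Q=[j,j']$ of short steps in $J$, and take $u$ near $x^j$. By (4) and (5), $\|x^{j'}-x^j\|\le2\varepsilon+\sqrt{S(Q)}$. The arithmetic–geometric mean inequality then gives

$$\sigma(x^{j'}-x^j)\ge-2\sqrt n\,\varepsilon-\sqrt{nS(Q)}\ge-\eta/4-2nS(Q)/\eta .$$

Let $\Lambda$ be the total length of the long steps of $J$. There are at most $1+\Lambda/\eta$ runs, so

$$\sqrt n\ge\sigma(x^\beta-x^\alpha)\ge\Lambda/2-(\eta+\Lambda)/4-2nS_\eta(J)/\eta .$$

All steps have norm at most 1, and hence $S(J)\le\Lambda+S_\eta(J)\le5n+9nS_\eta(J)/\eta$. Summing over $J$, restoring the discarded steps and using (6), we obtain $S(I)\le(5n+1)M+\delta L(I)$. □

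**Lemma 2.5** *There is $c=c(n)$ such that $L(I)\le cD(I)$ for every forward sequence and every interval $I$. In particular, a bounded forward sequence has finite length and converges.*

*Proof* We show by downward induction on $r$ that there is a constant $c_r$, depending only on $n$ and $r$, with

$$L(I)\le c_r\big(D(I)+L_E(I)\big)\qquad\text{whenever }\dim E=r. \tag{7}$$

For $r=n$ take $c_n=1$. The case $r=0$ is the lemma.

Assume (7) for $r+1$ with constant $\gamma$, and let $\dim E=r$. Take $K$ from Lemma 2.4 with $\delta=1/(8\gamma)$, and put $R=2+\gamma(24+16K)$. Call $I=[s,t]$ *critical* if $L(I)>RD(I)$ but no $[j,t]$ with $s<j\le t$ has this property. Removing the first step shows that a critical interval satisfies $L(I)\le(R+1)D(I)$.

We claim that it also satisfies $L_E(I)\ge D(I)/4$. Scale so that $D(I)=1$, and suppose that $L_E(I)<1/4$. Let $j$ be the last index with $D([j,t])>1/2$, and put $J=[s,j]$. Since $L([j+1,t])\le R/2$, we have $L(J)>R/2-1$.

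Choose $v,w\in\{x^j,\dots,x^t\}$ with $\|v-w\|>1/2$, and let $u=(v+w)/2$. For each step of $J$, both $\langle\Delta^k,v-x^k\rangle$ and $\langle\Delta^k,w-x^k\rangle$ are non-negative. Their difference is thus at most their sum in absolute value, and (5) gives

$$\sum_{k=s}^{j-1}|\langle\Delta^k,v-w\rangle|\le2\sum_{k=s}^{j-1}\langle\Delta^k,u-x^k\rangle\le1+S(J).$$

Since $\|P_E(v-w)\|\le L_E(I)<1/4$, the vector $e=v-w-P_E(v-w)$ has norm greater than $1/4$. For $E'=E+\mathbb Re$ it follows that

$$\|P_{E'}\Delta^k\|\le\|P_E\Delta^k\|+4|\langle\Delta^k,e\rangle|\le2\|P_E\Delta^k\|+4|\langle\Delta^k,v-w\rangle| .$$

Thus $L_{E'}(J)\le5+4S(J)$. By the induction hypothesis and Lemma 2.4,

$$L(J)\le\gamma(6+4S(J))\le\gamma(6+4K)+L(J)/2 .$$

This says that $L(J)\le R/2-1$, a contradiction. The claim is proved.

Given any $I$, remove critical intervals from its right end for as long as possible. Each removed interval satisfies $L\le4(R+1)L_E$, and what remains has length at most $RD(I)$. Hence (7) holds with $c_r=4(R+1)$. □

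## 3 The distance-like function $d_\phi$ and its properties

As in [7], let $\varphi$ be closed, proper and strictly convex, with domain in $[0,\infty)$. It is twice continuously differentiable on $(0,\infty)$, with $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)>0$ and $\varphi'(0^+)=-\infty$. The class $\Phi_2$ consists of those $\varphi$ for which

$$\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)(t-1),\qquad t>0. \tag{8}$$

Its subclass $\Phi_1$ has $\ln t$ in place of $t-1$. From now on $\varphi\in\Phi_2$, $\mu>0$, $\nu\ge0$ and $m=\mu\varphi''(1)$.

In this section $a,b\in\mathbb R^n_{++}$, $\Delta=b-a$ and $p=\nabla_1d_\phi(b,a)$. Then $p=q+\nu\Delta$ with $q_i=\mu a_i\varphi'(b_i/a_i)$, and (8) becomes

$$m\,\frac{a_i}{b_i}\,\Delta_i\le q_i\le m\Delta_i . \tag{9}$$

**Lemma 3.1** *For every $u\in\mathbb R^n_+$,*

$$\langle p,u-b\rangle\le(m+\nu)\langle\Delta,u-a\rangle-\nu\|\Delta\|^2-m\sum_{i:\ u_i\ge b_i}\Delta_i^2 .$$

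*Proof* By (9), $q_iu_i\le m\Delta_iu_i$ and $q_ib_i\ge m\Delta_ia_i$. Hence $q_i(u_i-b_i)\le m\Delta_i(u_i-a_i)$. If $u_i\ge b_i$, the upper bound in (9) gives the stronger estimate

$$q_i(u_i-b_i)\le m\Delta_i(u_i-b_i)=m\Delta_i(u_i-a_i)-m\Delta_i^2 .$$

Sum over $i$ and add $\nu\langle\Delta,u-b\rangle=\nu\langle\Delta,u-a\rangle-\nu\|\Delta\|^2$. □

**Lemma 3.2** *For each $i$,*

(a) $p_i\le(m+\nu)\Delta_i$ *and* $|b_ip_i|\le(m+\nu)\max\{a_i,b_i\}|\Delta_i|$;

(b) $\frac m2\min\{1,a_i/b_i\}\Delta_i^2\le a_i^2\phi(b_i/a_i)\le\frac{m+\nu}2\max\{1,a_i/b_i\}\Delta_i^2$.

*Proof* Part (a) is immediate from (9). Also by (9), the derivative of $t\mapsto a_i^2\phi(t/a_i)$ equals $t-a_i$ times a number between $m+\nu$ and $ma_i/t+\nu$. Integrating from $a_i$ to $b_i$ gives (b). □

## 4 Interior proximal-like methods

The two algorithms of [7] are the following.

**IPM** *Scheme (2) with $\varphi\in\Phi_1$ and $\nu=0$.*

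**RIPM** *Scheme (2) with $\varphi\in\Phi_2$ and $\nu\ge m$.*

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasi-convex. We assume throughout this section that

(A1) $f$ is finite at some point of $\mathbb R^n_{++}$;

(A2) the optimal set $\mathcal X^*$ of (1) is nonempty.

The following condition is assumed only where it is named:

(A3) $\inf_{x>0}f(x)=\min_{x\ge0}f(x)$.

It holds if $f$ is continuous. It also holds if $f$ is convex, as one sees on the segment joining a minimizer to the point in (A1).

Since $d_\phi(\cdot,x^k)$ is defined only for $x^k>0$, a sequence generated by (2) means, as in [7], a positive sequence satisfying (2). Each subproblem has a solution, because its objective is lower semicontinuous and, by Lemma 3.2(b), coercive. Positivity of the solution is automatic if $\varphi(0)=+\infty$. It is also automatic if $f$ is locally Lipschitz, since $\varphi'(0^+)=-\infty$.

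Fix such a sequence and put

$$p^k=\nabla_1d_\phi(x^{k+1},x^k),\qquad C_k=\{u\ge0:f(u)\le f(x^k)\},\qquad U=\bigcap_kC_k .$$

The sets $C_k$ are closed and convex, and $U\supseteq\mathcal X^*$. By (A1), $f(x^{k+1})$ is finite, and (2) says that

$$f(x^{k+1})+\lambda_kd_\phi(x^{k+1},x^k)\le f(x)+\lambda_kd_\phi(x,x^k),\qquad x\ge0. \tag{10}$$

The next three lemmas hold for all $\varphi\in\Phi_2$ and $\nu\ge0$, and so cover both algorithms.

**Lemma 4.1** *The values $f(x^k)$ are nonincreasing, and for every $u\in C_{k+1}$,*

$$(m+\nu)\langle\Delta^k,u-x^k\rangle\ge\nu\|\Delta^k\|^2+m\sum_{i:\ u_i\ge x_i^{k+1}}(\Delta_i^k)^2 . \tag{11}$$

*In particular, $\{x^k\}$ is a forward sequence and all its cluster points lie in $U$.*

*Proof* Monotonicity is (10) with $x=x^k$. By (10) again, $x^{k+1}$ minimizes $d_\phi(\cdot,x^k)$ on the convex set $C_{k+1}$. Hence $\langle p^k,u-x^{k+1}\rangle\ge0$ on that set, and Lemma 3.1 gives (11). The last assertions follow because $C_{k+1}$ is closed and contains every $x^l$ with $l>k$. □

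In the next lemma, $g^{k+1}=-\lambda_kp^k$ is the subgradient supplied by the subproblem. It is the one used in the proofs of [7].

**Lemma 4.2** *Suppose that $x^k\to\bar x$.*

(a) *If $\sup_k\lambda_k<\infty$, then $g^k\in\hat\partial f(x^k)$ for $k\ge1$, and*

$$\liminf_{k\to\infty}g_i^k\ge0,\qquad\lim_{k\to\infty}g_i^kx_i^k=0,\qquad i=1,\dots,n. \tag{12}$$

(b) *If $\liminf_k\lambda_k=0$, then $f(\bar x)\le\inf_{x>0}f(x)$. Under* (A3), *therefore, $\bar x\in\mathcal X^*$.*

*Proof* (a) Expanding $d_\phi(\cdot,x^k)$ to first order at $x^{k+1}>0$ in (10) gives $g^{k+1}\in\hat\partial f(x^{k+1})$. Since $\Delta^k\to0$, Lemma 3.2(a) gives (12).

(b) Fix $x>0$. Since $\bar x\in U$, (10) gives $f(\bar x)\le f(x)+\lambda_kd_\phi(x,x^k)$ for all $k$. The numbers $d_\phi(x,x^k)$ are bounded by Lemma 3.2(b), so $f(\bar x)\le f(x)$. □

**Lemma 4.3** *If $\inf_k\lambda_k>0$, then $\{x^k\}$ is bounded.*

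*Proof* Summing (10) with $x=x^k$ over $k\ge1$ shows that $d_\phi(x^{k+1},x^k)\to0$. By Lemma 3.2(b), $\Delta_i^k\to0$ along any subsequence on which $x_i^k$ stays away from zero.

Suppose that $\{x^k\}$ is unbounded. Let $Z$ be the set of limits of $x^k/\|x^k\|$ along subsequences with $\|x^k\|\to\infty$, and fix $u\in U$. For $z\in Z$ and $\tau\ge0$, the point $u+\tau z$ is a limit of points $u+\tau(x^l-u)/\|x^l\|$, and so lies in every $C_k$. Inserting it in (11) and letting $\tau\to\infty$ gives $\langle\Delta^k,z\rangle\ge0$. Thus

$$\langle x^k,z\rangle\ge\langle x^0,z\rangle>0\qquad\text{for all }k\text{ and all }z\in Z. \tag{13}$$

Choose $z\in Z$ with maximal support. Let $s$ run through a subsequence with $r=\|x^s\|\to\infty$ and $x^s/r\to z$. With $c$ from Lemma 2.5, fix $\eta>0$ such that $3c\eta$ is less than every positive entry of $z$. Let $t=t(s)\le\infty$ be the first index $t\ge s$ with $\|\Delta^t\|>\eta r$.

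Put $w=u+rz\in U$. For finite $k\in[s,t]$, let $\rho=\max_{s\le j\le k}\|x^j-w\|$. By (5), (11) and Lemma 2.5,

$$\rho^2\le\|x^s-w\|^2+\eta rL([s,k])\le\rho\|x^s-w\|+2c\eta r\rho .$$

Since $\|x^s-w\|=o(r)$, for large $s$ all these $x^k$ satisfy $\|x^k-rz\|\le3c\eta r$. Hence $t$ is finite, $x^t=O(r)$, and $x_i^t/r$ stays away from zero on the support of $z$.

Pass to a subsequence on which $x_i^t\to0$ for $i$ in a set $T$, while the other coordinates of $x^t$ stay away from zero. Then $T$ is disjoint from the support of $z$, and $\Delta_i^t\to0$ for $i\notin T$. In particular $\|x^{t+1}\|\to\infty$. We may assume that $x^{t+1}/\|x^{t+1}\|\to z'\in Z$, and that $\|x^{t+1}\|/r$ is either bounded or tends to infinity.

In the first case $z'$ is positive on the support of $z$. It is also positive at some $i\in T$, because $\|\Delta^t\|>\eta r$. This contradicts maximality. In the second case $z'$ is supported in $T$, so $\langle x^t,z'\rangle\to0$, contradicting (13). □

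The convergence results now follow.

**Proposition 4.4** *Assume* (A1) *and* (A2), *and let $\{x^k\}$ be generated by IPM with arbitrary $\lambda_k>0$. Then $\{x^k\}$ converges if and only if it is bounded, and it is bounded if $\inf_k\lambda_k>0$ or some $C_k$ is bounded. Furthermore:*

(a) *if $0<\underline\lambda\le\lambda_k\le\bar\lambda$ for all $k$, then $\{x^k\}$ converges and (12) holds;*

(b) *if $\lambda_k\to0$, $\{x^k\}$ is bounded and* (A3) *holds, then $\{x^k\}$ converges to a solution of (1).*

*Proof* The first assertion follows from Lemmas 4.1 and 2.5. The two boundedness criteria follow from Lemma 4.3 and the monotonicity of $f(x^k)$. Lemma 4.2 gives (a) and (b). □

**Proposition 4.5** *Assume* (A1) *and* (A2), *and let $\{x^k\}$ be generated by RIPM with arbitrary $\lambda_k>0$. Then $\{x^k\}$ converges. Furthermore:*

(a) *if $\sup_k\lambda_k<\infty$, then (12) holds;*

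(b) *if $\lambda_k\to0$ and* (A3) *holds, then the limit solves (1).*

*Proof* Let $u\in U$. Since $\nu\ge m$, (11) gives $2\langle\Delta^k,u-x^k\rangle\ge\|\Delta^k\|^2$, that is, $\|x^{k+1}-u\|\le\|x^k-u\|$. The sequence is therefore bounded and has a cluster point $\bar x\in U$. Taking $u=\bar x$ shows that $x^k\to\bar x$. Lemma 4.2 gives (a) and (b). □

**Corollary 4.6** *Let $f$ be continuously differentiable and quasi-convex with $\mathcal X^*\ne\emptyset$, and let $\{x^k\}$ be generated by IPM or RIPM.*

(a) *If $0<\underline\lambda\le\lambda_k\le\bar\lambda$ for all $k$, then $\{x^k\}$ converges to a stationary point of (1).*

(b) *If $\lambda_k\to0$ and, in the case of IPM, $\{x^k\}$ is bounded, then $\{x^k\}$ converges to a solution of (1).*

*Proof* In (a), we have $g^k=\nabla f(x^k)$, so (12) gives $\nabla f(\bar x)\ge0$ and $\langle\nabla f(\bar x),\bar x\rangle=0$ at the limit $\bar x$. Hence $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for all $x\ge0$. Part (b) holds because continuity implies (A3). □

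## 5 Counterexamples

Both examples satisfy all the hypotheses of [7, Propositions 4.4 and 4.5] for the methods concerned. They use $\mu=1$ and $\varphi(t)=t-1-\ln t\in\Phi_1$, the kernel of the numerical experiments in [7].

**Example 5.1** *There are a continuous quasi-convex $f:\mathbb R^6\to\mathbb R$ with $\mathcal X^*=\{0\}$, a starting point, and parameters $\lambda_k\to0$ for which IPM generates a sequence with $\|x^k\|\to\infty$.*

*The sequence.* Put $A_k=9^{k^2}$ and $B_k=3^{-k}A_k$. Split $\mathbb R^6$ into three blocks of two coordinates, indexed modulo 3. Define blocks $k$, $k-1$ and $k-2$ of $x^k$ to be, respectively,

$$(A_k,\ B_k),\qquad\Big(A_{k-1}+\frac{B_{k-1}^2}{3A_{k-1}},\ \frac{B_{k-1}}2\Big),\qquad\Big(2A_{k-2},\ \frac{B_{k-2}}2\Big).$$

With $a=x^k$ and $b=x^{k+1}$, we have $p_i^k=a_i(b_i-a_i)/b_i$. Block $k$ of $p^k$ is therefore

$$B_k\big((\tfrac13+o(1))3^{-k},\ -1\big). \tag{14}$$

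The other four coordinates do not decrease at step $k$. For them, $0\le p_i^k\le a_i$ and

$$0\le p_i^k\Delta_i^k\le p_i^kb_i\le a_ib_i=O(A_{k-1}^2+A_{k-2}A_{k+1})=o(B_k^2).$$

It follows that $\|p^k\|=O(B_k)$ and, using convexity of $d_\phi(\cdot,x^k)$ for the second estimate, that

$$\langle p^k,x^{k+1}\rangle=(-\tfrac16+o(1))B_k^2,\qquad d_\phi(x^{k+1},x^k)\le\langle p^k,\Delta^k\rangle=(\tfrac12+o(1))B_k^2 . \tag{15}$$

For $l\ge k+2$, the first entry of block $k$ of $x^l$ is at least $4\cdot3^k$ times the second. By (14), $\langle p^k,x^l\rangle\ge0$ for all such $l$ once $k$ is large.

Now define the affine functions

$$\ell_k(x)=\tfrac17+B_k^{-2}\langle p^k,x^{k+1}-x\rangle .$$

For $k_0$ large enough and all $k\ge k_0$, the estimates above show that:

- $\ell_k\le0$ on the closed unit ball and at every $x^l$ with $l\ge k+2$;
- $d_\phi(x^{k+1},x^k)<\frac67B_k^2$.

We also take $k_0\ge3$.

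*The objective.* Put $\lambda_k=7^{-k}B_k^{-2}$ and

$$F(x)=\sup_{k\ge k_0}7^{-k}\min\{1,\max\{0,\ell_k(x)\}\},\qquad f(x)=F(x)+\min\{1,\|x\|\}.$$

The function $F$ is a supremum of quasi-convex functions and a uniform limit of continuous ones. It is thus quasi-convex and continuous, and it vanishes on the unit ball. The set $\{f\le\alpha\}$ is a ball for $0\le\alpha<1$, and equals $\{F\le\alpha-1\}$ for $\alpha\ge1$. Hence $f$ is continuous and quasi-convex, and $0$ is its only minimizer.

*The proximal step.* Fix $k\ge k_0$ and let $G=f+\lambda_kd_\phi(\cdot,x^k)$. At $x^{k+1}$, the terms of $F$ with index below $k$ vanish, the $k$th equals $7^{-k-1}$, and the later ones are no larger. Hence

$$G(x^{k+1})=1+7^{-k-1}+\lambda_kd_\phi(x^{k+1},x^k)<1+7^{-k}.$$

On the boundary of the orthant $G=+\infty$. For $x>0$ there are three cases.

- If $\|x\|\le1$, the first coordinate of block $k$ gives $G(x)\ge\lambda_kA_k^2\varphi(1/A_k)\ge(9/7)^k>2$.
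- If $\|x\|>1$ and $\ell_k(x)\ge1$, then $G(x)\ge1+7^{-k}$.
- Otherwise $G(x)\ge1+7^{-k}\ell_k(x)+\lambda_kd_\phi(x,x^k)$. The right side is strictly convex in $x$. At $x^{k+1}$ it has zero gradient and equals $G(x^{k+1})$.

So $x^{k+1}$ is the unique minimizer of $G$. Started at $x^{k_0}$, IPM therefore generates the unbounded sequence $\{x^k\}_{k\ge k_0}$. □

**Example 5.2** *Condition* (A3) *cannot be omitted from Propositions 4.4(b) and 4.5(b).*

Let $n=1$, with $f(x)=0$ for $x\le0$ and $f(x)=1$ for $x>0$. This function is lower semicontinuous and quasi-convex, and $\mathcal X^*=\{0\}$. Since $d_\phi(0,y)=+\infty$, both methods give $x^k=x^0\notin\mathcal X^*$ for all $k$, whatever the parameters. □

## 6 Conclusions

The convergence theory of both algorithms rests on inequality (11). For RIPM, the first term on its right side gives Fejér monotonicity at once. For IPM, the second term shows that bounded sequences have finite length. The limits of both methods are then identified by the same short argument. This proves the theorem of Pan and Chen with two corrections: boundedness of the IPM iterates must be assumed when the parameters can approach zero, and optimality of the limit requires a condition such as (A3).

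The objective in Example 5.1 is continuous but not differentiable. We have not determined whether the boundedness hypothesis in Corollary 4.6(b) can be removed for continuously differentiable objectives.
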